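# A Lyapunov Function for Simulation-Based Optimization of Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Marbach and Tsitsiklis on the convergence, with probability 1, of their simulation-based algorithm for maximizing the average reward. The assumptions are unchanged. The proof uses one explicit Lyapunov function, which is valid however inaccurate the running estimate of the average reward may be. The same function applies to the on-line variant of the algorithm, for which we also show that a recurrence assumption needs to be corrected.

## 1 Introduction

Likelihood ratio methods [Gly87] estimate, from a simulated trajectory, the gradient of the average reward $\lambda(\theta)$ of a Markov chain with parameter $\theta$. The estimates involve $\lambda(\theta)$ itself, which is unknown. Marbach and Tsitsiklis [MT01] replace it by a running estimate $\tilde\lambda$, updated on the same time scale as $\theta$. Their main result (Proposition 3 of [MT01]) is that $\lambda(\theta_m)$ converges and $\nabla\lambda(\theta_m)\to0$, with probability 1. The ratio of the two stepsizes is arbitrary, and the iterates need not be bounded.

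The difficulty is that the error $\lambda(\theta)-\tilde\lambda$ biases the update of $\theta$, so that $\lambda(\theta)$ can decrease even on the average. Errors of this kind have been handled in three ways.

(a) *Two time scales:* If $\theta$ moves infinitely more slowly than $\tilde\lambda$, the error can be analyzed separately [Bor97, KT03]. This changes the algorithm.

(b) *A small stepsize ratio:* Analyses of actor-critic methods with proportional stepsizes bound the estimation errors and the gradient in terms of each other [OG23, CZ23]. In the average reward setting of [CZ23], the bounds close when the stepsize for $\theta$ is a small enough multiple of the others.

(c) *Local Lyapunov functions:* The proof in [MT01], which is the only one we know for the result in full generality, combines the functions $\tilde\lambda-\lambda(\theta)$ and $\lambda(\theta)-\mathrm{const}\cdot(\lambda(\theta)-\tilde\lambda)^2$. Each is monotone only when the error is small. Ten lemmas, including a detailed study of the excursions of the error, show that $\lambda(\theta_m)$ and $\tilde\lambda_m$ have a common limit. A third function, $\lambda(\theta)$, is then used for the gradient.

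Section 3.3 of [MT01] leaves open whether a single Lyapunov function would suffice. We show that

$$V(\theta,\tilde\lambda)=e^{c\tilde\lambda}\Big(\lambda(\theta)-\tilde\lambda+\frac1c\Big)$$

does, for a suitable constant $c$. Its closest antecedent is the quadratic function in (c). Given $V$, the analysis of excursions disappears, and what remains is the usual argument for a stochastic gradient method; see [BT00], and [KMMW19] for a finite-time counterpart. We include that argument in full. The only outside results needed for the main theorem are the renewal-reward formula and the convergence of $L^2$-bounded martingales.

Our contributions are the following.

1. We prove the main result of [MT01], under the original assumptions, from one global inequality for $V$.

2. We treat the on-line algorithm with the same inequality and the Poisson equation technique [BMP90, KY03], without a coupling construction.

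3. We show that the secondary, on-line result (Proposition 4 of [MT01]) can fail under the assumptions stated there, and we give conditions that restore it.

Section 2 sets up the model and establishes the inequality for $V$. Section 3 states the main result, Section 4 deals with the on-line algorithm, and Section 5 concludes. Appendix A completes the proof of the main result. Appendices B and C concern only the on-line algorithm.

## 2 Parametrized Markov Reward Processes

Let $\{i_k\}$ be a Markov chain on $S=\{1,\dots,N\}$, with transition matrix $P(\theta)=[p_{ij}(\theta)]$ and one-stage rewards $g_i(\theta)$, where $\theta\in\Re^K$. Its average reward is

$$\lambda(\theta)=\lim_{t\to\infty}\frac1tE_\theta\Big[\sum_{k=0}^{t-1}g_{i_k}(\theta)\Big].$$

Let $\overline{\mathcal P}$ be the closure of $\{P(\theta)\mid\theta\in\Re^K\}$. The following assumptions are those of [MT01].

**Assumption 1** *All chains with transition matrix in $\overline{\mathcal P}$ are aperiodic, and they have a common recurrent state $i^*$.*

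As in [MT01] (see the proof of Lemma 2(a) there), this means that in each of these chains $i^*$ can be reached from every state. We will not use aperiodicity.

Call a function of $\theta$ *smooth* if it is twice differentiable and is bounded together with its first two derivatives.

**Assumption 2** *All of the functions $p_{ij}$ and $g_i$ are smooth.*

**Assumption 3** *We have $\nabla p_{ij}(\theta)=p_{ij}(\theta)L_{ij}(\theta)$ for some bounded functions $L_{ij}$.*

Throughout, $C$ denotes a deterministic constant that may change from line to line, and $\mathbf 1$ is the vector of ones. Let $T=\min\{k>0\mid i_k=i^*\}$. For a stochastic matrix $P$, let $Q$ be the matrix obtained by setting column $i^*$ to zero, so that $(Q^k\mathbf 1)_i=\Pr(T>k\mid i_0=i)$. Define

$$M(\theta)=\sum_{k\ge0}Q(\theta)^k,\qquad \tau_i(\theta)=(M(\theta)\mathbf 1)_i=E_\theta[T\mid i_0=i],\qquad \tau=\tau_{i^*}\ge1 .$$

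By the renewal-reward formula, the average reward is the mean reward of a cycle from $i^*$ to $i^*$ divided by its mean length:

$$\lambda(\theta)=\frac{(M(\theta)g(\theta))_{i^*}}{\tau(\theta)}. \tag{1}$$

**Lemma 1** *Under Assumptions 1 and 2:*

*(a) There is some $\rho<1$ such that $\Pr_\theta(T>k\mid i_0=i)\le\rho^{\lfloor k/N\rfloor}$ for all $\theta,i,k$.*

*(b) The entries of $M$, and the functions $\tau_i$ and $\lambda$, are smooth.*

**Proof:** For $P\in\overline{\mathcal P}$, every state leads to $i^*$ within $N$ steps, so the largest row sum of $Q^N$ is less than 1. By compactness, it is at most some $\rho<1$ that does not depend on $P$. This proves (a), and shows that $M=(I-Q)^{-1}$ is bounded. The identity $\partial M=M(\partial Q)M$, used twice, shows that $M$ is smooth. The rest follows from Eq. (1) and $\tau\ge1$. $\square$

### 2.1 The Mean Update Direction

We write $r=(\theta,\tilde\lambda)$, and let $d=\lambda(\theta)-\tilde\lambda$ be the estimation error. Both algorithms of [MT01] are built from the vectors

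$$R(i,z,r)=\begin{bmatrix}\nabla g_i(\theta)+(g_i(\theta)-\tilde\lambda)z\\ \eta\,(g_i(\theta)-\tilde\lambda)\end{bmatrix},\qquad z\in\Re^K,$$

where $\eta>0$ is an arbitrary constant. Their mean direction turns out to be

$$h(r)=\begin{bmatrix}\nabla\lambda(\theta)+d\,b(\theta)\\ \eta d\end{bmatrix},\qquad\text{where}\quad b=\frac{\nabla\tau}{\tau}. \tag{2}$$

To see this, we differentiate the mean centered reward collected before reaching $i^*$,

$$u_i(r)=E_\theta\Big[\sum_{k=0}^{T-1}(g_{i_k}(\theta)-\tilde\lambda)\;\Big|\;i_0=i\Big]=\big(M(\theta)(g(\theta)-\tilde\lambda\mathbf 1)\big)_i .$$

Equation (1) says that $u_{i^*}=\tau d$. Hence,

$$\begin{bmatrix}\nabla_\theta u_{i^*}(r)\\ \eta\, u_{i^*}(r)\end{bmatrix}=\tau(\theta)h(r). \tag{3}$$

The next result is a form of Proposition 2 of [MT01]. We obtain it by the likelihood ratio calculation of [Gly87].

**Proposition 1** *Let Assumptions 1–3 hold. If $i_0=i^*$ and $z_k=\sum_{n=1}^kL_{i_{n-1}i_n}(\theta)$, then*

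$$E_\theta\Big[\sum_{k=0}^{T-1}R(i_k,z_k,r)\Big]=\tau(\theta)h(r).$$

**Proof:** We have

$$u_{i^*}(r)=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k\ne i^*}p_{i_0i_1}(\theta)\cdots p_{i_{k-1}i_k}(\theta)\,\big(g_{i_k}(\theta)-\tilde\lambda\big).$$

By the product rule and Assumption 3, the $\theta$-gradient of the $k$th term is

$$E_\theta\Big[1_{\{T>k\}}\big(\nabla g_{i_k}(\theta)+(g_{i_k}(\theta)-\tilde\lambda)z_k\big)\Big].$$

The expected norm of the integrand is at most $C(1+|\tilde\lambda|)(1+k)\rho^{\lfloor k/N\rfloor}$, uniformly in $\theta$. We may therefore differentiate term by term and move the sum inside the expectation. The result follows from Eq. (3). $\square$

### 2.2 A Global Lyapunov Function

Let $\kappa$ be a bound on $\|b(\theta)\|$, and set

$$c=\frac{\kappa^2+\eta^2}{2\eta},\qquad V(r)=e^{c\tilde\lambda}\Big(d+\frac1c\Big).$$

By Lemma 1, the functions $V$, $\nabla V$, and $h$ are bounded and Lipschitz continuous on every *strip* $\{r\mid|\tilde\lambda|\le\ell\}$.

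**Proposition 2** *For every $r\in\Re^{K+1}$,*

$$\nabla V(r)\cdot h(r)\ \ge\ \tfrac12e^{c\tilde\lambda}\|h(r)\|^2 .$$

**Proof:** Differentiation gives $\nabla V=e^{c\tilde\lambda}(\nabla\lambda,\ cd)$. Since $2x\cdot(x+y)\ge\|x+y\|^2-\|y\|^2$ for any vectors $x$ and $y$,

$$2e^{-c\tilde\lambda}\,\nabla V\cdot h=2\nabla\lambda\cdot(\nabla\lambda+db)+2c\eta d^2\ \ge\ \|\nabla\lambda+db\|^2+(2c\eta-\kappa^2)d^2=\|h\|^2.\qquad\square$$

## 3 Updates at Visits to the Recurrent State

### 3.1 The Algorithm and the Main Result

Let $t_0<t_1<\cdots$ be the times at which $i^*$ is visited. From time $t_m$ to time $t_{m+1}$, the chain is simulated with the matrix $P(\theta_m)$. The vector $r_m=(\theta_m,\tilde\lambda_m)$, whose initial value is arbitrary, is then replaced by

$$r_{m+1}=r_m+\gamma_m\sum_{k=t_m}^{t_{m+1}-1}R(i_k,z_k,r_m),\qquad z_k=\sum_{n=t_m+1}^{k}L_{i_{n-1}i_n}(\theta_m). \tag{4}$$

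This is the iteration (15)–(16) of [MT01], with the sums over $k$ and $n$ interchanged.

**Assumption 4** *We have $\gamma_m\ge0$, $\sum_m\gamma_m=\infty$, and $\sum_m\gamma_m^2<\infty$.*

The main result is the following. Its proof is completed in Appendix A.

**Proposition 3 (Marbach and Tsitsiklis)** *Under Assumptions 1–4, and for every $\eta>0$, the iterates (4) have the following properties with probability 1: $\lambda(\theta_m)$ and $\tilde\lambda_m$ converge to a common limit, and $\nabla\lambda(\theta_m)\to0$.*

### 3.2 Where the Lyapunov Function Comes From

This subsection is only motivation. For a function of the form $\Phi(\lambda(\theta),\tilde\lambda)$, with partial derivatives $\Phi_1>0$ and $\Phi_2$, the derivative in the direction $h$ is

$$\Phi_1\big(\|\nabla\lambda\|^2+d\,b\cdot\nabla\lambda\big)+\eta\,\Phi_2\,d .$$

If $\Phi_2=cd\,\Phi_1$, this is $\Phi_1$ times a quadratic form in $(\nabla\lambda,d)$, which is positive definite for large $c$. The function $\lambda-cd^2/2$, of the type used in Lemma 6 of [MT01], has $\Phi_1=1-cd$ and $\Phi_2=cd$. It satisfies the relation only approximately, near $d=0$, and its $\Phi_1$ changes sign at $d=1/c$. The function $V$ satisfies the relation exactly and everywhere. This is why large errors need no separate treatment.

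## 4 Updates at Every Time Step

The on-line algorithm of [MT01] starts from $i_0=i^*$ and $z_0=0$. At time $k$, it sets

$$r_{k+1}=r_k+\gamma_kR(i_k,z_k,r_k), \tag{5}$$

draws $i_{k+1}$ from row $i_k$ of $P(\theta_{k+1})$, and sets

$$z_{k+1}=1_{\{i_{k+1}\ne i^*\}}\big(z_k+L_{i_ki_{k+1}}(\theta_k)\big).$$

Convergence is asserted in [MT01] under two more assumptions.

**Assumption 5** *There is some $N_0$ such that, for any $P_1,\dots,P_{N_0}\in\overline{\mathcal P}$ and any initial state, the chain that uses $P_n$ for its $n$th transition visits $i^*$ at one of the times $1,\dots,N_0$ with positive probability.*

**Assumption 6** *The sequence $\gamma_k$ is nonincreasing, and there are constants $A$ and $p$ with $\sum_{k=n}^{n+t}(\gamma_n-\gamma_k)\le At^p\gamma_n^2$ for all $n,t>0$.*

In Appendix B, we prove the following.

**Proposition 4** *Let Assumptions 1–4 hold, and let $\gamma_k$ be nonincreasing. The conclusions of Proposition 3 hold for the iterates (5) on almost every sample path that visits $i^*$ infinitely often. Such paths have probability 1 in each of the following cases:*

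*(a) The sequence $k\gamma_k$ is bounded.*

*(b) Assumption 5 holds even when each row of each $P_n$ may be taken from the corresponding row of a different element of $\overline{\mathcal P}$.*

Case (b) applies, for example, if every $p_{ij}$ is either identically zero or bounded away from zero. Rows are mixed because the matrix $P(\theta_{k+1})$ depends on the current state $i_k$. Assumption 5 only concerns matrices chosen in advance, and it does not imply the bound on return times in Eq. (30) of [MT01]. Appendix C shows that this gap cannot be closed.

**Proposition 5** *There is an example satisfying Assumptions 1–6 in which, with positive probability, the on-line algorithm never returns to $i^*$ and $\lambda(\theta_k)$ does not converge.*

## 5 Conclusions

The mean update of the Marbach–Tsitsiklis algorithm need not be an ascent direction for the average reward, but it is always an ascent direction for $V$. The convergence theorem thus reduces to a standard stochastic gradient argument, in which the gradient and the estimation error vanish together. The construction uses the fact that the quantity being tracked is the objective itself. We do not know whether it extends to actor-critic methods, which also track a value function.

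## A Proof of Proposition 3

Given a filtration $\{\mathcal F_m\}$, we write $E_m$ for $E[\,\cdot\mid\mathcal F_m]$. We begin with a standard form of the martingale convergence theorem.

**Lemma 2** *Let $X_m$ be $\mathcal F_{m+1}$-measurable random vectors with $s_m=E_m\|X_m\|^2<\infty$. On almost every path with $\sum_ms_m<\infty$, the series $\sum_m\|X_m\|^2$ and $\sum_m(X_m-E_mX_m)$ converge.*

**Proof:** Fix an integer $n$, and multiply $X_m$ by the $\mathcal F_m$-measurable indicator of $\{s_0+\dots+s_m\le n\}$. For the modified sequence, the first series has expectation at most $n$, and the partial sums of the second form an $L^2$-bounded martingale. Both therefore converge with probability 1. On a path with $\sum_ms_m<\infty$, the modification has no effect once $n$ is large. $\square$

**Lemma 3** *Let $r_m=(\theta_m,\tilde\lambda_m)$ be an adapted sequence whose increments $\Delta_m=r_{m+1}-r_m$ satisfy $E_m\|\Delta_m\|^2<\infty$. Let $a_m\ge0$ be random variables with $\sum_ma_m=\infty$. The conclusions of Proposition 3 hold on almost every path on which*

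$$\text{(i)}\ \ \sup_m|\tilde\lambda_m|<\infty,\qquad\text{(ii)}\ \ \sum_mE_m\|\Delta_m\|^2<\infty,\qquad\text{(iii)}\ \ \sum_m\|E_m\Delta_m-a_mh(r_m)\|<\infty .$$

**Proof:** On such a path, $r_m$ stays in a strip, so $V(r_m)$ and $\nabla V(r_m)$ are bounded. Let $\varepsilon_m=\Delta_m-a_mh(r_m)$. We apply Lemma 2 to $\Delta_m$ and to $\nabla V(r_m)\cdot\Delta_m$, and use (iii). Outside a null set, we find that

$$\sum_m\|\Delta_m\|^2,\qquad\sum_m\varepsilon_m,\qquad\sum_m\nabla V(r_m)\cdot\varepsilon_m$$

all converge. The rest of the argument is deterministic.

Since $\nabla V$ is Lipschitz continuous on the strip,

$$V(r_{m+1})-V(r_m)=a_m\nabla V(r_m)\cdot h(r_m)+\nabla V(r_m)\cdot\varepsilon_m+O(\|\Delta_m\|^2).$$

The last two terms have convergent sums, and the first term on the right is nonnegative by Proposition 2. Because $V(r_m)$ is bounded, that term is summable as well. Hence $V(r_m)$ converges and, by Proposition 2 and (i),

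$$\sum_ma_m\|h(r_m)\|^2<\infty. \tag{6}$$

Fix $\delta>0$. For each $n$, let $n'\ge n$ be the first index with $\|h(r_{n'})\|\le\delta$. It exists by Eq. (6), since $\sum_ma_m=\infty$. For $n\le m<n'$, we have $\|h(r_m)\|\le\|h(r_m)\|^2/\delta$. Therefore, as $n\to\infty$,

$$\|r_{n'}-r_n\|\le\frac1\delta\sum_{m\ge n}a_m\|h(r_m)\|^2+\Big\|\sum_{m=n}^{n'-1}\varepsilon_m\Big\|\longrightarrow0 .$$

The Lipschitz continuity of $h$ gives $\limsup_n\|h(r_n)\|\le\delta$. Since $\delta$ was arbitrary, $h(r_n)\to0$.

By Eq. (2), this means that $\lambda(\theta_n)-\tilde\lambda_n\to0$ and $\nabla\lambda(\theta_n)\to0$. It follows that $e^{c\tilde\lambda_n}=cV(r_n)+o(1)$ converges, and its limit is positive by (i). Thus $\tilde\lambda_n$ converges, and $\lambda(\theta_n)$ has the same limit. $\square$

**Proof of Proposition 3:** Let $\mathcal F_m$ be the history up to time $t_m$, and let $T_m=t_{m+1}-t_m$. Lemma 1(a) gives $E_mT_m^4\le C$. We check the conditions of Lemma 3 with $a_m=\gamma_m\tau(\theta_m)\ge\gamma_m$.

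(i) The sum $\sum_m\gamma_m^2T_m^2$ has finite expectation. With probability 1, we therefore have $\eta\gamma_mT_m\le1$ for all large $m$. For such $m$, Eq. (4) makes $\tilde\lambda_{m+1}$ a convex combination of $\tilde\lambda_m$ and of one-stage rewards. The rewards are bounded, and hence so is the sequence $\tilde\lambda_m$.

(ii) Within the $m$th cycle, $\|z_k\|\le CT_m$, so $\|\Delta_m\|\le C\gamma_m(1+|\tilde\lambda_m|)T_m^2$. Thus $E_m\|\Delta_m\|^2\le C\gamma_m^2(1+|\tilde\lambda_m|)^2$, which is summable by (i).

(iii) By Proposition 1, $E_m\Delta_m=a_mh(r_m)$. $\square$

## B Proof of Proposition 4

Here $\mathcal F_k$ is the history up to time $k$, which determines $r_{k+1}$. Let $\zeta_k=1+\|z_k\|$. Once $\eta\gamma_k\le1$, the update of $\tilde\lambda_k$ is a convex combination. Together with Assumptions 2 and 3, this gives

$$|\tilde\lambda_k|\le C,\qquad\zeta_{k+1}\le\zeta_k+C,\qquad\|r_{k+1}-r_k\|\le C\gamma_k\zeta_k. \tag{7}$$

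### B.1 Returns to the Recurrent State

**Lemma 4**

*(a) For every $s>0$, there is some $\delta>0$ with the following property. Whenever $\gamma_k\zeta_k\le s$, the conditional probability, given $\mathcal F_k$, of visiting $i^*$ in the next $N$ steps is at least $\delta$.*

*(b) On almost every path that visits $i^*$ infinitely often,*

$$\sum_k(\gamma_k^2+\gamma_k-\gamma_{k+1})\,\zeta_k^2<\infty. \tag{8}$$

**Proof:** (a) Integrating $\|\nabla p_{ij}\|\le Cp_{ij}$ along a segment gives $p_{ij}(\theta')\ge e^{-C\|\theta'-\theta\|}p_{ij}(\theta)$. By Eq. (7), the vectors $\theta_{k+1},\dots,\theta_{k+N}$ lie within distance $Cs$ of $\theta_k$. Each sequence of $N$ transitions therefore has at least $e^{-CNs}$ times its probability under $P(\theta_k)$. By Lemma 1(a), we can take $\delta=e^{-CNs}(1-\rho)$.

(b) Let $\mathcal E(t,n)$ be the event that $i_t=i^*$ and that $i_{t+1},\dots,i_{t+n}$ all differ from $i^*$. On this event, $\zeta_{t+n}\le1+Cn$. If also $n\le n_t:=\lfloor1/\gamma_t\rfloor$, then $\gamma_{t+n}\zeta_{t+n}\le\gamma_0+C$. Applying (a) at the times $t,t+N,\dots$, we obtain

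$$\Pr(\mathcal E(t,n))\le(1-\delta)^{\lfloor n/N\rfloor},\qquad n\le n_t .$$

This has two consequences. First, $\Pr(\mathcal E(t,n_t))\le C(n_t+1)^{-2}\le C\gamma_t^2$, so with probability 1 only finitely many of the events $\mathcal E(t,n_t)$ occur. Second, the random variables

$$Z_k=\sum_{0\le n\le k:\ n\le n_{k-n}}(1+Cn)^2\,1_{\mathcal E(k-n,n)}$$

have bounded expectations, so $\sum_k(\gamma_k^2+\gamma_k-\gamma_{k+1})Z_k<\infty$ with probability 1.

If $i^*$ is visited infinitely often, the time $t$ of the last visit up to time $k$ tends to infinity with $k$. For large $k$, we then have $k-t<n_t$, and hence $\zeta_k^2\le Z_k$. $\square$

We can now treat the two cases in Proposition 4. In case (a), Eq. (7) gives $\gamma_k\zeta_k\le\gamma_k(1+Ck)\le C$. Lemma 4(a) then applies at all times, and $i^*$ is visited infinitely often with probability 1.

In case (b), let $f_0=\mathbf 1$ and

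$$f_{n+1}(i)=\max_{P\in\overline{\mathcal P}}\sum_{j\ne i^*}p_{ij}f_n(j).$$

By induction on $n$, the conditional probability, given $\mathcal F_k$, of avoiding $i^*$ during the next $n$ steps is at most $f_n(i_k)$. Collecting the maximizing rows gives $f_{N_0}=Q_1\cdots Q_{N_0}\mathbf 1$, for matrices $P_n$ of the kind allowed in (b). Hence $\max_if_{N_0}(i)<1$, and the same conclusion follows.

### B.2 Reduction to Lemma 3

Define

$$W(i,z,r)=\begin{bmatrix}\nabla_\theta u_i(r)+u_i(r)z\\ \eta\,u_i(r)\end{bmatrix}-\tau_i(\theta)h(r).$$

By Eq. (3), $W(i^*,0,r)=0$. Conditioning on the first transition gives

$$u_i=g_i-\tilde\lambda+\sum_{j\ne i^*}p_{ij}u_j,\qquad\tau_i=1+\sum_{j\ne i^*}p_{ij}\tau_j .$$

These identities, together with the $\theta$-gradient of the first, yield the Poisson equation

$$W(i,z,r)=R(i,z,r)-h(r)+\sum_{j\ne i^*}p_{ij}(\theta)\,W\big(j,z+L_{ij}(\theta),r\big). \tag{9}$$

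On any strip, Lemma 1 bounds both the norm of $W$ and its Lipschitz constant in $r$ by $C(1+\|z\|)$.

Let $W_k$ and $R_k$ be the values of $W$ and $R$ at $(i_k,z_k,r_k)$. Then

$$E_kW_{k+1}=\sum_{j\ne i^*}p_{i_kj}(\theta_{k+1})\,W\big(j,z_k+L_{i_kj}(\theta_k),r_{k+1}\big)=W_k-R_k+h(r_k)+O(\gamma_k\zeta_k^2).$$

In the second equality, we used Eq. (7) to replace $r_{k+1}$ by $r_k$, and then applied Eq. (9).

Consider the corrected iterates $y_k=r_k+\gamma_kW_k$. They stay in a fixed strip, because the last component of $W$ does not involve $z$. In particular, $h(y_k)=h(r_k)+O(\gamma_k\zeta_k)$. From

$$y_{k+1}-y_k=\gamma_k(R_k+W_{k+1}-W_k)-(\gamma_k-\gamma_{k+1})W_{k+1},$$

we obtain $\|y_{k+1}-y_k\|\le C\gamma_k\zeta_k$ and

$$\big\|E_k[y_{k+1}-y_k]-\gamma_kh(y_k)\big\|\le C(\gamma_k^2+\gamma_k-\gamma_{k+1})\zeta_k^2 .$$

Wherever Eq. (8) holds, the sequence $y_k$ thus satisfies the conditions of Lemma 3 with $a_k=\gamma_k$, and $\|y_k-r_k\|\le C\gamma_k\zeta_k\to0$. Since $\lambda$ and $\nabla\lambda$ are Lipschitz continuous, the conclusions pass from $y_k$ to $r_k$. $\square$

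## C Proof of Proposition 5

### C.1 The Example

Let $K=1$, $\eta=1$, $\tilde\lambda_0=0$, $\gamma_k=(k+1)^{-2/3}$, and $\sigma(\theta)=1/(1+e^{-\theta})$. The states are $i^*$ and two *blocks*, $(A_1,A_2,A_3)$ and $(B_1,B_2,B_3)$. The transitions are as follows.

- From $i^*$, $A_3$, or $B_3$, the chain moves to $A_1$ or $B_1$ with equal probability.
- From $A_1$, it moves to $A_2$ with probability $\sigma(\theta)$, and otherwise to $i^*$.
- From $B_1$, it moves to $B_2$ with probability $1-\sigma(\theta)$, and otherwise to $i^*$.
- From $A_2$ it moves to $A_3$, and from $B_2$ to $B_3$.

We set $g_{i^*}=0$. The table gives the other rewards and an auxiliary function $\psi$.

| | $A_1$ | $A_2$ | $A_3$ | $B_1$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|---|
| $g$ | $3$ | $6$ | $-9$ | $0$ | $12$ | $-12$ |
| $\psi$ | $-1$ | $5$ | $-4$ | $-4$ | $8$ | $-4$ |

For any value of $\sigma$ in $[0,1]$ fixed in advance, a newly drawn block is abandoned for $i^*$ with probability $1/2$. Cycles of lengths 2 and 5 are both possible. This gives Assumption 1, and Assumption 5 with $N_0=4$. Assumptions 2–4 are immediate, and Assumption 6 holds with $A=1$ and $p=2$.

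A cycle has mean length 5, and a completed block has total reward zero. The last state of a cycle is $A_1$ with probability $1-\sigma(\theta)$, and is $B_1$ otherwise. Hence,

$$\lambda(\theta)=\tfrac35\,(1-\sigma(\theta)).$$

### C.2 Paths That Do Not Return

Draw an infinite sequence of blocks by fair coin tosses. Consider the path that starts at $i^*$ and completes all of these blocks, and compute the iterates (5) along it. Blocks begin at the times in $J=\{1,4,7,\dots\}$. Given the tosses, the algorithm follows this path with probability

$$\prod_{j:\,i_j=A_1}\sigma(\theta_{j+1})\prod_{j:\,i_j=B_1}\big(1-\sigma(\theta_{j+1})\big). \tag{10}$$

Write $\psi_k=\psi(i_k)$ and $\tilde\lambda_{k+1}=\gamma_k(\psi_k+\mu_k)$. We first show that $\mu_k\to0$. For $k\ge2$, we have $g_{i_k}=\psi_k-\psi_{k-1}$, and the update of $\tilde\lambda$ becomes

$$\mu_k=(1-\beta_k)\mu_{k-1}-\beta_k\psi_{k-1},\qquad\beta_k=1-(1-\gamma_k)\frac{\gamma_{k-1}}{\gamma_k}\sim\gamma_k .$$

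The sums $\Psi_k=\psi_1+\dots+\psi_{k-1}$ are bounded, because $\psi$ sums to zero over each block. The sequence $\nu_k=\mu_k+\beta_k\Psi_k$ satisfies

$$\nu_k=(1-\beta_k)\nu_{k-1}+\big(\beta_k-(1-\beta_k)\beta_{k-1}\big)\Psi_{k-1}=(1-\beta_k)\nu_{k-1}+o(\beta_k).$$

Since $\sum_k\beta_k=\infty$, we get $\nu_k\to0$, and hence $\mu_k\to0$.

Next, the updates along the path read

$$\theta_{k+1}-\theta_k=z_k(\tilde\lambda_{k+1}-\tilde\lambda_k),\qquad z_{j+1}-z_j=1_{\{i_j=A_1\}}-1_{\{j\in J\}}\,\sigma(\theta_j).$$

Summation gives $\theta_k=\theta_0+\sum_{j<k}(z_{j+1}-z_j)(\tilde\lambda_k-\tilde\lambda_{j+1})$. Using $|\tilde\lambda_k|\le12$ and $\sigma(\theta)\le e^\theta$, we obtain

$$|\theta_k-\theta_0-x_k|\le24\sum_{j\in J,\ j<k}e^{\theta_j},\qquad\text{where}\quad x_k=\sum_{j<k:\ i_j=A_1}(\tilde\lambda_k-\tilde\lambda_{j+1}). \tag{11}$$

By the strong law of large numbers, the number of visits to $A_1$ before time $k$ is asymptotic to $k/6$. By summation by parts, the sum of $\gamma_j$ over these visits is asymptotic to $k^{1/3}/2$. Since $\psi(A_1)=-1$ and $\mu_k\to0$,

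$$x_{k+1}=\tfrac16k^{1/3}\big(\psi_k+3+o(1)\big) \tag{12}$$

for almost every sequence of tosses.

For $j\in J$ with $j>1$, we have $\psi_{j-1}=-4$, so $x_j\sim-j^{1/3}/6$. Thus $X=\sum_{j\in J}e^{x_j}$ is finite with probability 1, and it does not depend on $\theta_0$. Fix $\theta_0$ so negative that the event $\{e^{\theta_0+24}X\le1\}$ has positive probability. On this event, Eq. (11) and induction on $k$ give $|\theta_k-\theta_0-x_k|\le24$ for all $k$.

Equation (12) now shows that $\theta_{j+1}\sim j^{1/3}/3$ along the visits to $A_1$, and that $\theta_{j+1}\sim-j^{1/3}/6$ along the visits to $B_1$. The product (10) is therefore positive. With positive probability, the algorithm never returns to $i^*$, and both $0$ and $3/5$ are limit points of $\lambda(\theta_k)$. $\square$
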